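# Auto-Calibrated Parallel MRI at the True Dimension: The Gains of Sparsity and of Multiple Coils Multiply

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an $n$-sparse image with $N$ pixels from $C$ receiver coils that share $L$ Fourier samples and have unknown sensitivities. If each sensitivity has about $k$ degrees of freedom, there are about $n+kC$ unknowns, so $L\approx n/C+k$ is the best one can hope for. The lifting guarantee of Ni and Strohmer requires $L\gtrsim kn$ and randomly permuted sensitivities. We give a polynomial-time method that attains $n/C+k$, up to factors logarithmic in $N$ and in the accuracy, for fixed, smooth and sufficiently diverse coils. It applies to sparse images and to nonnegative Haar-sparse images under explicit incoherence and brightness conditions, and it tolerates noise and approximate sparsity. For sparse images, a uniformly random mask with no calibration region costs about $\sqrt{kN}$ additional samples. We also prove that order $n/C+k$ samples are necessary, and that without incoherence every non-adaptive mask needs order $n$.

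**Keywords:** Self-calibration, Compressive sensing, Parallel MRI (pMRI), Sample complexity, Wavelets, Median of means.

## 1 Introduction

A sensor array is useful because its elements respond differently to the same object. When these responses are unknown, they must be learned from the same data that are meant to reveal the object. How much of the benefit of the array survives?

We study this question for the forward model of parallel MRI,
$$y_i=F_\Omega(s_i\odot x+\mathcal N_i),\qquad i=1,\dots,C.\tag{1}$$
Here $x\in\mathbb C^N$ is the image, $s_i\in\mathbb C^N$ is the unknown sensitivity of coil $i$, and $\mathcal N_i$ is noise. The matrix $F_\Omega$ consists of $L$ rows of the unitary Fourier matrix. All coils share the mask $\Omega$, and $L$ governs the scan time.

Replacing $(x,s_i)$ by $(x/\phi,\phi s_i)$ for a smooth nonvanishing function $\phi$ does not change the data. The natural target is therefore the matrix of coil images
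$$U=[\,s_1\odot x\,|\cdots|\,s_C\odot x\,]\in\mathbb C^{N\times C}.$$
Its row norms form the usual sum-of-squares image, which inherits any $\ell_2$ error bound for $U$.

Suppose that $x$ is $n$-sparse and that the $s_i$ lie in a known space of $k$ smooth functions. Then (1) has $CL$ equations and about $n+kC$ unknowns, a number that Ni and Strohmer [1] call the true dimension of the problem. The count suggests that
$$L\approx n/C+k\tag{2}$$
should suffice. In that case the acceleration $N/n$ of compressive sensing and the acceleration $C$ of parallel imaging would multiply, and calibration would add only $k$ samples. In the regime (2), each coil can have far fewer samples than the image has nonzero entries, so that even knowing the support would not determine a single coil image from its own data.

We show that (2) is attained in polynomial time, up to logarithmic factors.

### 1.1 Notation and outline

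Images live on the grid $\{0,\dots,m-1\}^d$, where $d\le3$, $m\ge2$ is a power of two, and $N=m^d$. Frequencies lie in $\{-m/2+1,\dots,m/2\}^d$ and are added modulo $m$. Put $f_\omega(r)=N^{-1/2}e^{2\pi\mathrm i\omega\cdot r/m}$. For a matrix $W$ with $N$ rows, $\widehat W(\omega)=f_\omega^*W$ is a row vector.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{2\to2}$ for the operator norm. For a set $Q$ of pixels, $P_Q$ is the coordinate projection and $W_Q=P_QW$. The letter $c$ denotes absolute constants, and $c_\alpha=c(1+\alpha)$ for $\alpha>0$. We use the variable density
$$\rho(\omega)=\frac1\ell\prod_{j=1}^d\frac1{1+|\omega_j|},\qquad \ell\le c\log^dN,$$
where $\ell$ makes the total mass one.

Section 2 reviews earlier work, and Section 3 describes the algorithm. Section 4 states the theorems and the lemmas behind them. Section 5 contains the proofs.

## 2 Related work

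### 2.1 Auto-calibration and compressive sensing

Lifting turns bilinear measurements into linear measurements of an outer product [2, 3]. For a sparse factor it typically leads to a sample count proportional to $kn$. Oymak et al. [4] showed that combining convex penalties does not in general reach the number of parameters. Lee et al. [5] obtain near-optimal counts for subsampled blind deconvolution by a nonconvex method, with random dictionaries.

The closest work on (1) is that of Ni and Strohmer [1]. They give a guarantee for mixed-norm minimization when $L\gtrsim kn\log(knN)$ and $C\gtrsim k\log N$. Their model randomly permutes the rows of the coil basis, which removes smoothness. It also needs a sparsifying basis with flat entries, which excludes wavelets. They point out the gap to the true dimension, the lack of a result for a fixed coil basis, and the difficulty with wavelets. We address these three points.

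### 2.2 Guarantees and methods in pMRI

For *known* sensitivities and a shared mask, Chun and Adcock [6, 7] proved that about $n/C$ samples per coil suffice for suitable profiles, provided that the nonzero pixels are spread over the field of view. We adopt their model of sparsity in levels.

For unknown sensitivities, JSENSE [8] and NLINV [9] estimate the image and the coils jointly, while SAKE [10] and ALOHA [11] complete a structured matrix. MOCCA [12] provably identifies generic trigonometric sensitivities from a fully sampled calibration region. We know of no published guarantee for unknown coils in which the two accelerations multiply.

### 2.3 Our contributions

The table compares the numbers of samples per coil. It omits logarithms and the coherence, diversity and brightness parameters of Section 4.

| Result | Coils | Sparsity basis | Mask | Samples |
|---|---|---|---|---|
| [6] | known | pixels | uniform | $n/C$ |
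| [1] | unknown, permuted | flat | uniform | $kn$ |
| Theorem 1(a) | unknown, smooth | pixels | uniform | $n/C+\sqrt{kN}$ |
| Theorem 1(b) | unknown, smooth | pixels | uniform plus clusters | $n/C+k$ |
| Theorem 2 | unknown, smooth | Haar | variable density | $n/C+k$ |

The main new observation is that accurate calibration is not needed to gain the factor $C$. It is enough to know the direction of the sensitivity vector in each of $k$ cells *up to a fixed angle*. An iteration based on these crude directions halves the error in every round. It never separates $x$ from the sensitivities, so it needs no assumption on the conditioning of that factorization.

Several ingredients are borrowed:

- Combining coils by a local eigenvector is due to Walsh et al. [13], and alternating between image and coils goes back to [8].
- The median of means is from [14]. Median estimates appear in sparse recovery in [15, 16], and fresh samples in each round are a standard device [17].
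- Choosing a linear estimator by a convex program that balances bias and variance is in the spirit of [18].
- For wavelets we use variable-density sampling [19], Alpert's bases [20] and leverage sampling [21].
- The last lower bound adapts the Dirac comb example [22].

## 3 Problem setup

Let $s(r)=(s_1(r),\dots,s_C(r))$, so that row $r$ of $U$ is $x(r)s(r)$. Put $Z=U+\mathcal N$. Sampling the frequency $\omega$ reveals $\widehat Z(\omega)$. Frequencies are drawn with replacement, and $L$ counts the draws.

### 3.1 Cells and anchors

Partition the grid into $k$ dyadic cubes of side $h$, called *cells*. On a cell $Q$ with center $r_Q$ we use the coordinate $t=2(r-r_Q)/h\in[-1,1]^d$. An orthonormal basis is *local* if each of its vectors is supported in one cell.

An *anchor* for $Q$ is a vector $a_Q\in\mathbb C^C$ roughly parallel to $s(r)^*$ for $r\in Q$. It defines a scalar image $\xi$ on $Q$ by
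$$\xi(r)=x(r)\,s(r)a_Q,\qquad\text{so that}\qquad U(r)=\xi(r)\,\frac{s(r)}{s(r)a_Q}.\tag{3}$$
The first factor is sparse and the second is smooth. A residual $E\in\mathbb C^{N\times C}$ disturbs the estimation of $\xi$ on $Q$ only through the vector $Ea_Q$. If the anchors are spread over $\mathbb C^C$, the average of $\|Ea_Q\|^2$ over the cells is about $\|E\|^2/C$. This is the source of the gain.

### 3.2 Estimating inner products

Fix $g=\lceil8(\alpha+4)\log N\rceil$. Given points $Y_1,\dots,Y_g$ of a Euclidean space, consider around each of them the smallest closed ball containing more than half of the points. Their *median* is a point whose ball has the least radius.

A *batch* consists of $g$ groups of $M$ independent frequencies with a density $w$. For matrices $W$ and $E$ with $N$ rows, let $\operatorname{Est}(W,E)$ be the median of the $g$ group averages of
$$\widehat W(\omega)^*\widehat E(\omega)/w(\omega).$$
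It uses $\widehat E$ only at the sampled frequencies.

**Lemma 1.** *Each of the following holds with probability at least $1-N^{-\alpha-4}$.*

*(a) If $Y_1,\dots,Y_g$ are independent and $\mathbb E\|Y_j-Y\|^2\le\varepsilon^2$ for a fixed $Y$, their median is within $6\varepsilon$ of $Y$.*

*(b) If $W,E$ are fixed and $\|\widehat W(\omega)\|^2\le Aw(\omega)$ for all $\omega$, then $\|\operatorname{Est}(W,E)-W^*E\|\le6\sqrt{A/M}\,\|E\|$.*

### 3.3 Reconstruction algorithm

The inputs are a local basis $\Psi$, sparsity levels $n_Q$, a threshold $\lambda>0$, a density $w$, the batch sizes, and an accuracy $\delta\in[2^{-N},1/2]$. Put $D=\lceil\log_2(1/\delta)\rceil$. For $u\in\mathbb C^N$, let $G_Q(u)$ be the matrix with columns $2^{-|\beta|}u_Q\odot t^\beta$, indexed by the multi-indices with $|\beta|\le D$.

**Step 1 (anchors).** From an initial set of samples, compute the Hermitian $C\times C$ matrices $\Gamma_Q$ of Section 4.3. Let $\mathcal Q$ be the set of cells for which the top eigenvalue of $\Gamma_Q$ is at least $0.9\lambda^2$, and let $\tilde a_Q$ be a unit top eigenvector. Solve, within a factor of two,
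$$\min\Big\|\sum_{Q\in\mathcal Q}n_Qa_Qa_Q^*\Big\|_{2\to2}\quad\text{subject to}\quad\|a_Q-\tilde a_Q\|\le\tfrac18\quad(Q\in\mathcal Q).\tag{4}$$

Set $U_0=0$. For $j=0,\dots,D-1$, put $E=Z-U_j$ and carry out Steps 2 and 3, each with a fresh batch.

**Step 2 (image).** For each basis vector $\psi$ in a cell $Q\in\mathcal Q$, compute
$$\psi^*U_ja_Q+\operatorname{Est}(\psi,Ea_Q).$$
In each such cell keep the $n_Q$ coefficients of largest modulus. Call the resulting image $\tilde\xi$.

**Step 3 (coils).** Over block diagonal matrices $K=\sum_{Q\in\mathcal Q}P_QKP_Q$, solve, within an additive error $\delta\|\tilde\xi\|$,
$$\begin{aligned}&\min\ J(K):=\Big(\sum_{Q\in\mathcal Q}\|(I-K)G_Q(\tilde\xi)\|^2\Big)^{1/2}\\&\text{subject to}\quad\|K\|_{2\to2}\le1,\qquad\|Kf_\omega\|^2\le\frac{Mw(\omega)}{576}\ \text{ for all }\omega.\end{aligned}\tag{5}$$
Set $U_{j+1}=KU_j+\operatorname{Est}(K^*,E)$.

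The output is $\widetilde U=U_D$. Both (4) and (5) are convex. The Appendix verifies that the running time is polynomial.

## 4 Main result

### 4.1 Assumptions and main theorems

**(A1) Smooth coils.** On each cell there is an expansion
$$s(r)=\theta_Q\Big(v_Q+\sum_{\beta\ne0}v_{Q,\beta}\,t^\beta\Big),\qquad\theta_Q>0,\quad\|v_Q\|=1,\quad\sum_{\beta\ne0}2^{|\beta|}\|v_{Q,\beta}\|\le\tfrac1{50}.$$
None of these quantities is known. We absorb $\theta_Q$ into $x$, which changes neither $U$ nor the support of $x$ in a local basis. Thus $\theta_Q=1$ and $\|s(r)-v_Q\|\le1/100$ on $Q$.

**(A2) Sparsity levels.** Integers $n_Q\ge0$ with sum $n\ge1$ are given. For a vector or matrix $W$, let $\sigma_\Psi(W)$ be the least error made in projecting all its columns onto one set of basis vectors having at most $n_Q$ members in each cell. Define the *effective number of coils*
$$C_{\rm eff}=n\Big/\Big\|\sum_Qn_Qv_Q^*v_Q\Big\|_{2\to2}\in[1,C].$$

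**(A3) Noise.** The image, the coils and the noise are fixed before the mask is drawn, and $\|\mathcal N_Q\|\le\lambda/100$ for every cell. Put $\gamma=\min\{1,k\lambda^2/\|Z\|^2\}$.

By Cauchy's estimates, every nonvanishing real-analytic profile $s$ on the closed field of view satisfies (A1), with $k$ independent of $N$. For low-frequency sinusoidal coils whose norm $\|s\|$ varies by a bounded factor, Lemma 9 shows more. There $k$ is comparable to the dimension of the coil space, and $C_{\rm eff}$ is at least a constant times the stable rank of the coefficient matrix.

Let $\Pi$ be the orthogonal projection onto the space of images $x\odot p$, where $p$ is a polynomial of degree at most $2D$ on each cell. Define
$$\kappa=\max_\omega\|\Pi f_\omega\|^2/w(\omega).$$
This is the coherence of the linear problem of fitting piecewise polynomial coils when the image is known. Lemma 8 gives cases in which it is at most $k$ times logarithmic factors.

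Each theorem specifies a *brightness* $b_Q$. Let $x_{\rm faint}$ be the part of $x$ in cells with $b_Q<\lambda$. Our error bound is
$$\|\widetilde U-U\|\le c\big(\sigma_\Psi(x)+\|\mathcal N\|+\|x_{\rm faint}\|+\delta\|x\|\big).\tag{6}$$

**Theorem 1 (Sparse images).** *Assume (A1)–(A3). Let $\Psi$ be the pixel basis, $w$ the uniform density and $b_Q=\|x_Q\|$. Let $\nu\ge1$ satisfy $N\|\widehat W(\omega)\|^2\le\nu\|W\|^2$ for all $\omega$, both for $W=Z$ and for every $W=Z_Q$. Then (6) holds with probability at least $1-N^{-\alpha}$ in each of the following cases.*

*(a) All frequencies are independent and uniform, and*
$$L\ge c_\alpha\Big[D\Big(\frac n{C_{\rm eff}}+\kappa\Big)+\frac\nu\gamma\sqrt{kN}\Big]\log N.$$

*(b) The initial samples form the non-adaptive clusters of Section 4.3, the others are independent and uniform, and*
$$L\ge c_\alpha\Big[D\Big(\frac n{C_{\rm eff}}+\kappa\Big)+\frac{\nu^2}\gamma\,k\log^{2d}N\Big]\log N.$$

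For an image with arbitrary support and magnitudes and independent random signs, Lemma 8 gives $\kappa\le c_\alpha kD^d\log N$ and $\nu\le c_\alpha\log N$. Suppose also that there is no noise, that $\sigma_\Psi(x)=0$, and that every nonempty cell carries a constant fraction of the average cell energy. Then we may take $\gamma$ constant and $x_{\rm faint}=0$. Part (b) gives relative error $O(\delta)$ from
$$L\asymp\frac n{C_{\rm eff}}\log N\log\frac1\delta+k\operatorname{polylog}\frac N\delta$$
samples per coil. The uniform mask of part (a) matches this, up to logarithms, once $n\ge C_{\rm eff}\sqrt{kN}$.

**Theorem 2 (Wavelet-sparse images).** *Assume (A1)–(A3) and $x\ge0$. Let $\Psi$ be the Haar basis whose coarsest scale is that of the cells, let $w=\rho$, and let $b_Q=|Q|^{-1/2}\sum_{r\in Q}x(r)$. Run the algorithm with the basis and levels of Lemma 7.*

*(a) If all frequencies are independent with density $\rho$, then (6) holds with probability at least $1-N^{-\alpha}$ provided that*
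$$L\ge c_\alpha\Big[\frac n{C_{\rm eff}}D^{3d+1}\log^{d+1}N+D\kappa+\frac k\gamma\log^dN\Big]\log N.$$

*(b) If the density used in Step 3 may depend on earlier samples, the same holds with $\kappa$ replaced by $kD^d$.*

Theorem 2 uses no randomness in the image or the coils, and part (b) needs no incoherence. An analytic image phase can be moved into $s$.

**Theorem 3 (Lower bounds).** *Let $\widetilde U$ be any estimator based on noiseless data at no more than $L$ frequencies. In each of the following models,*
$$\mathbb E\|\widetilde U-U\|^2\ge(1-L/L_*)\,\mathbb E\|U\|^2.$$

*(a) The coils are fixed with $\|s(r)\|=1$, and $x$ is standard complex Gaussian on $n$ fixed pixels. Here $L_*=n/C$, even for adaptive sampling.*

*(b) The image is fixed with $\|x_Q\|=1$ for all $Q$, and $s$ is constant on each cell, with independent standard complex Gaussian values. Here $L_*=k$, even for adaptive sampling.*

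*(c) We have $d=1$, and $C\le n\le N$ are powers of two. The image equals $e^{2\pi\mathrm i\omega_0r/N}$ at the multiples of $N/n$ and vanishes elsewhere, and $s_j(r)=\epsilon_jC^{-1/2}e^{2\pi\mathrm ijr/N}$. The frequency $\omega_0$ and the signs $\epsilon_j$ are independent and uniform. Here $L_*=n$ for every non-adaptive mask.*

Parts (a) and (b) make the count (2) rigorous. In part (c), Lemma 9 gives (A1) and $C_{\rm eff}=C$ with $k=O(C)$, and all cells are equally bright if $n\ge k$. Hence no non-adaptive version of Theorem 1 can dispense with incoherence.

**Remark.** As in [1], the guarantees concern a fixed image. The two coil models differ, so our theorems do not contain the theorem of [1]. Our method solves a sequence of convex programs, reaches accuracy $\delta$ instead of exact recovery, and requires noise that does not depend on the mask. The constants are large, and we report no simulations. We do not know whether the term $\sqrt{kN}$ can be removed for uniform masks.

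### 4.2 A sufficient condition

Call $(\mathcal Q,(a_Q))$ *admissible* if $\mathcal Q$ contains every cell with $b_Q\ge\lambda$ and there are unimodular numbers $\zeta_Q$ such that
$$\|a_Q-\zeta_Qv_Q^*\|\le\tfrac14\quad(Q\in\mathcal Q),\qquad\Big\|\sum_{Q\in\mathcal Q}n_Qa_Qa_Q^*\Big\|_{2\to2}\le\frac{2n}{C_{\rm eff}}.\tag{7}$$
Let $\mu=\max_{\psi,\omega}|\hat\psi(\omega)|^2/w(\omega)$ be the coherence of the basis.

**Lemma 2.** *Let $\Psi$ be any local basis and $w$ any positive density. Suppose that the anchors are admissible and that $M\ge c(\mu n/C_{\rm eff}+\kappa)$. With probability at least $1-D(N+1)N^{-\alpha-4}$, the bound (6) holds with $\sigma_\Psi(U)$ in place of $\sigma_\Psi(x)$.*

Lemma 2 rests on one estimate for each step. For admissible anchors, let $U'$ be the restriction of $U$ to the cells in $\mathcal Q$. Define $\xi$ by (3) on these cells and by zero elsewhere.

**Lemma 3.** *With probability at least $1-N^{-\alpha-3}$, Step 2 gives*
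$$\|\tilde\xi-\xi\|\le4\sigma_\Psi(U)+3\|\mathcal N\|+24\sqrt{\frac{\mu n}{MC_{\rm eff}}}\,\|E\|.$$

**Lemma 4.** *If $M\ge576\kappa$, then with probability at least $1-N^{-\alpha-4}$, Step 3 gives*
$$\|U_{j+1}-U'\|\le15\|\tilde\xi-\xi\|+22\delta\|x\|+\|\mathcal N\|+\tfrac14\|E\|.$$

### 4.3 Construction of the anchors

Write $\bar b_Q=\max\{b_Q,\lambda\}$.

**Lemma 5.** *Step 1 produces admissible anchors whenever*
$$\|\Gamma_Q-b_Q^2v_Q^*v_Q\|_{2\to2}\le\bar b_Q^2/20\qquad\text{for all }Q.\tag{8}$$

We use three estimators $\Gamma_Q$. In each of them, all cells share the same samples.

*Uniform samples.* Let $A$ be the average of $NP_Qf_\omega\widehat Z(\omega)$ over $M_0$ uniform frequencies, and let $A'$ be an independent copy. Take the median of $g$ independent copies of $A^*A'$, and let $\Gamma_Q$ be its Hermitian part.

*Clusters.* Put $\chi_Q(\tau)=N^{-1}\sum_{r\in Q}e^{2\pi\mathrm i\tau\cdot r/m}$ and draw a uniform center $\omega_0$. Let $z$ be the average of $\chi_Q(\tau)\widehat Z(\omega_0+\tau)/\rho(\tau)$ over $M_0$ offsets $\tau$ drawn from $\rho$. Form $z'$ with the same center and new offsets. Average $Nz^*z'$ over $M_1$ independent clusters, take the median of $g$ independent such averages, and let $\Gamma_Q$ be its Hermitian part.

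*Variable density.* Let $z=\operatorname{Est}(|Q|^{-1/2}\mathbf 1_Q,Z)$, computed with density $\rho$ and group size $M_0$. Put $\Gamma_Q=z^*z$.

**Lemma 6.** *Condition (8) holds with probability at least $1-kN^{-\alpha-4}$ in each of these cases:*

*(a) in the setting of Theorem 1, for uniform samples with $M_0\ge c\nu\sqrt{kN}/\gamma$;*

*(b) in the setting of Theorem 1, for clusters with $M_0\ge\ell^2k/\gamma$ and $M_1\ge c\nu^2$;*

*(c) in the setting of Theorem 2, for variable density with $M_0\ge c\ell k/\gamma$.*

### 4.4 Bounds on coherence and coil diversity

Multiplication by a smooth function destroys exact Haar sparsity. A basis with more vanishing moments repairs this.

**Lemma 7.** *There is a local basis $\Psi'$ with $\mu\le cD^{2d}\ell$ for $w=\rho$, such that, with the levels $n_Q'=2^d(D+1)^d(1+\log_2m)\,n_Q$,*
$$\sigma_{\Psi'}(U)\le2\sigma_{\rm Haar}(x)+\delta\|x\|.$$

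For $d=2$, let $\operatorname{TV}(f)=\sum_r\sum_e|f(r+e)-f(r)|$, where $e$ runs over the two coordinate vectors and the grid is periodic. For $x\ge0$ and $\Lambda\ge1$, call a cell $\Lambda$-*regular* if
$$\max_Qx\le\Lambda\min_Qx,\qquad\operatorname{TV}(x_Q)\le\Lambda h\min_Qx.$$
Such a cell may contain edges of total length proportional to its side.

**Lemma 8.** *(a) Let $w$ be uniform. Suppose that the entries of a fixed image are multiplied by independent uniform signs, and that $\mathcal N$ is zero or independent white Gaussian noise. With probability at least $1-N^{-\alpha}$, we have $\kappa\le c_\alpha kD^d\log N$ and may take $\nu=c_\alpha\log N$.*

*(b) Let $d=2$, $w=\rho$, $x\ge0$ and $\sigma_{\rm Haar}(x)=0$. Let $n_{\rm irr}$ be the sum of $n_Q$ over the cells that are not $\Lambda$-regular. Then $\kappa\le c(\Lambda^2k+n_{\rm irr})D^6\log^3N$.*

**Lemma 9.** *Let $s(r)=\sum_{\|\tau\|_\infty\le T}H_\tau e^{2\pi\mathrm i\tau\cdot r/m}$, where $T\ge1$ and the $H_\tau$ are the rows of a matrix $H$. Suppose that $1\le\|s(r)\|\le\Lambda$ for all real $r$. If $k^{1/d}\ge c\Lambda T$, then (A1) holds, and for equal levels $n_Q$,*
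$$C_{\rm eff}\ge\Lambda^{-2}\|H\|^2/\|H\|_{2\to2}^2.$$

## 5 Proofs

### 5.1 Proof of Lemma 1

Call $Y_j$ good if $\|Y_j-Y\|\le2\varepsilon$. By Markov's inequality this has probability at least $3/4$. By Hoeffding's inequality, more than half of the points are good, except with probability $e^{-g/8}\le N^{-\alpha-4}$. On that event the ball around a good point has radius at most $4\varepsilon$. The same is then true of the ball around the median, which must contain a good point. This proves (a).

For (b), Parseval's identity shows that $\widehat W(\omega)^*\widehat E(\omega)/w(\omega)$ has mean $W^*E$. Its second moment is
$$\sum_{\omega:\,w(\omega)>0}\frac{\|\widehat W(\omega)\|^2\|\widehat E(\omega)\|^2}{w(\omega)}\le A\|E\|^2.$$
Apply (a) with $\varepsilon^2=A\|E\|^2/M$. $\square$

Below, we always apply Lemma 1 conditionally on all earlier samples. This fixes its arguments $W$ and $E$.

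### 5.2 Proof of Lemma 3

Fix $Q\in\mathcal Q$. Let $z$ be the coefficient vector of $\xi_Q$, and let $\tilde z$ be the estimated coefficients before thresholding. By Lemma 1(b) and a union bound over at most $N$ basis vectors, in all cells simultaneously,
$$\tilde z=z+z_{\mathcal N}+e,\qquad\|z_{\mathcal N}\|=\|\mathcal N_Qa_Q\|,\qquad\|e\|_\infty\le\varepsilon_Q:=6\sqrt{\mu/M}\,\|Ea_Q\|.$$

Let $S$ be the part in $Q$ of an index set attaining $\sigma_\Psi(U)$. Let $\tilde S$ be the retained set, and put $T=S\cup\tilde S$. Since $\tilde z_{\tilde S}$ is a best $n_Q$-term approximation of $\tilde z_T$,
$$\|\tilde z_{\tilde S}-z_S\|\le2\|\tilde z_T-z_S\|\le2\big(\|z-z_S\|+\|z_{\mathcal N}\|+\sqrt{2n_Q}\,\varepsilon_Q\big).$$
Consequently
$$\|\tilde\xi_Q-\xi_Q\|\le3\|z-z_S\|+2\|z_{\mathcal N}\|+2\sqrt{2n_Q}\,\varepsilon_Q.$$

Take the $\ell_2$ norm over the cells. Since $\|a_Q\|\le5/4$, the first two terms contribute at most $4\sigma_\Psi(U)+3\|\mathcal N\|$. For the last term, (7) gives
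$$\sum_Qn_Q\varepsilon_Q^2=\frac{36\mu}M\operatorname{tr}\Big(E\Big(\sum_Qn_Qa_Qa_Q^*\Big)E^*\Big)\le\frac{72\mu n}{MC_{\rm eff}}\|E\|^2.\qquad\square$$

### 5.3 Proof of Lemma 4

For a power series $u=\sum u_\beta t^\beta$, put $\|u\|_{\mathcal A}=\sum2^{|\beta|}\|u_\beta\|$. This norm is submultiplicative and dominates the supremum on $[-1,1]^d$. On that cube, the truncation $u_{\le D}$ to total degree $D$ differs from $u$ by at most $\delta\|u\|_{\mathcal A}$.

On a cell $Q\in\mathcal Q$, let $\varphi=sa_Q$. By (A1) and (7),
$$\|\varphi-\zeta_Q\|_{\mathcal A}\le\tfrac14+\tfrac54\cdot\tfrac1{50}<\tfrac12.$$
The Neumann series gives $\|1/\varphi\|_{\mathcal A}\le2$. Hence $\eta=s/\varphi$ satisfies $\|\eta\|_{\mathcal A}\le3$, and $U=\xi\eta$ on $Q$. Also $\|\xi\|\le\frac32\|x\|$. Write $\Delta=\|\tilde\xi-\xi\|$.

*The value of (5).* Define $\xi^0=x\varphi_{\le D}$ on the cells in $\mathcal Q$ and zero elsewhere. Then $\|\xi-\xi^0\|\le\delta\|x\|$, and the columns of $G_Q(\xi^0)$ lie in the range of $\Pi$.

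The projection $\Pi$ is block diagonal. Its restriction $\Pi'$ to the cells in $\mathcal Q$ is feasible for (5), because $M\ge576\kappa$. For every $u$,
$$\|G_Q(u)\|^2\le\|u_Q\|^2\sum_\beta4^{-|\beta|}=(4/3)^d\|u_Q\|^2\le4\|u_Q\|^2.$$
Since $(I-\Pi')G_Q(\tilde\xi)=(I-\Pi')G_Q(\tilde\xi-\xi^0)$, the computed matrix $K$ satisfies
$$J(K)\le2\|\tilde\xi-\xi^0\|+\delta\|\tilde\xi\|\le3\Delta+4\delta\|x\|.\tag{9}$$

*The matrix $K$ nearly fixes $U'$.* Let $H_Q$ have rows $2^{|\beta|}\eta_\beta$ for $|\beta|\le D$. Then $\|H_Q\|\le3$ and $G_Q(\tilde\xi)H_Q=\tilde\xi_Q\eta_{\le D}$. Thus
$$U'=\sum_{Q\in\mathcal Q}G_Q(\tilde\xi)H_Q+R,$$
where $R=(\xi-\tilde\xi)\eta_{\le D}+\xi(\eta-\eta_{\le D})$ on each cell of $\mathcal Q$. In particular $\|R\|\le3\Delta+5\delta\|x\|$. The matrices $(I-K)G_Q(\tilde\xi)H_Q$ have disjoint supports, so
$$\|(I-K)U'\|\le3J(K)+2\|R\|\le15\Delta+22\delta\|x\|.$$

*The update.* Since $KZ=KU'+K\mathcal N$,
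$$U_{j+1}-U'=-(I-K)U'+K\mathcal N+\big(\operatorname{Est}(K^*,E)-KE\big).$$
Lemma 1(b) applies to $W=K^*$ with $A=M/576$. It bounds the last term by $\|E\|/4$. $\square$

### 5.4 Proof of Lemma 2

Take $M\ge\max\{576\kappa,\,1440^2\mu n/C_{\rm eff}\}$. With the stated probability, Lemmas 3 and 4 hold in all $D$ rounds. Together they give
$$\|U_{j+1}-U'\|\le\tfrac12\|E\|+c\big(\sigma_\Psi(U)+\|\mathcal N\|+\delta\|x\|\big).$$
Every cell outside $\mathcal Q$ has $b_Q<\lambda$, so $\|U-U'\|\le2\|x_{\rm faint}\|$. Therefore
$$\|E\|\le\|U_j-U'\|+2\|x_{\rm faint}\|+\|\mathcal N\|.$$
Iterate $D$ times, use $2^{-D}\|U'\|\le2\delta\|x\|$, and add $\|U-U'\|$. $\square$

### 5.5 Proof of Lemma 5

If $b_Q\ge\lambda$, the top eigenvalue of $\Gamma_Q$ is at least $0.95b_Q^2$, so $Q\in\mathcal Q$. It follows that the top eigenvalue is at least $0.9\bar b_Q^2$ for every $Q\in\mathcal Q$.

Project the eigenvalue equation onto the orthogonal complement of $v_Q^*$. By (8), the component of $\tilde a_Q$ in that complement has norm at most $0.05/0.9=1/18$. Hence
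$$\|\tilde a_Q-\zeta_Qv_Q^*\|\le\sqrt2/18<1/8$$
for some unimodular $\zeta_Q$. The vectors $\zeta_Qv_Q^*$ are thus feasible for (4), with objective at most $n/C_{\rm eff}$. Both parts of (7) follow. $\square$

### 5.6 Proof of Lemma 6

In cases (a) and (b), assumptions (A1) and (A3) give $\|Z_Q-x_Qv_Q\|\le\bar b_Q/50$. Hence $\|Z_Q\|\le2\bar b_Q$ and
$$\|Z_Q^*Z_Q-b_Q^2v_Q^*v_Q\|\le0.041\,\bar b_Q^2.$$
By Lemma 1(a), it suffices to show that each matrix entering the median has root mean square distance at most $10^{-3}\bar b_Q^2$ from $Z_Q^*Z_Q$. Throughout we use $\|Z\|^2\le k\lambda^2/\gamma$.

(a) Write $A=Z_Q+R$ and $A'=Z_Q+R'$. The errors $R,R'$ are independent and centered, and
$$\mathbb ERR^*\preceq\frac N{M_0}\sum_\omega\|\widehat Z(\omega)\|^2P_Qf_\omega f_\omega^*P_Q\preceq uP_Q,\qquad u:=\frac{\nu\|Z\|^2}{M_0}.$$
The three terms $Z_Q^*R'$, $R^*Z_Q$ and $R^*R'$ are uncorrelated. Moreover $\mathbb E\|R^*R'\|^2=\operatorname{tr}\big((\mathbb ERR^*)^2\big)$. Therefore
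$$\mathbb E\|A^*A'-Z_Q^*Z_Q\|^2\le2u\|Z_Q\|^2+u^2N/k.$$
The condition on $M_0$ gives $u\le u\sqrt{N/k}\le\lambda^2/c$, which suffices for large $c$.

(b) We have $\widehat{Z_Q}(\omega_0)=\sum_\tau\chi_Q(\tau)\widehat Z(\omega_0+\tau)$. Summing a geometric series in each coordinate gives $|\chi_Q(\tau)|\le\ell\rho(\tau)$. Given $\omega_0$, the vectors $z,z'$ are therefore independent with mean $\widehat{Z_Q}(\omega_0)$, and
$$N\,\mathbb E\big[\|z\|^2\mid\omega_0\big]\le\nu\|Z_Q\|^2+\frac{\ell^2\nu\|Z\|^2}{M_0}\le5\nu\bar b_Q^2.$$
Thus $Nz^*z'$ has mean $Z_Q^*Z_Q$ and second moment at most $25\nu^2\bar b_Q^4$. Averaging $c\nu^2$ copies gives the required accuracy.

(c) Let $\psi=|Q|^{-1/2}\mathbf 1_Q$. Since $x\ge0$,
$$\|\psi^*Z-b_Qv_Q\|\le b_Q/100+\lambda/100.$$
Lemma 10 below, with $D=1$, gives $|\hat\psi|^2\le c\ell\rho$. By Lemma 1(b), $\|z-\psi^*Z\|\le\lambda/1000$. Hence $\|z-b_Qv_Q\|\le0.021\,\bar b_Q$, which implies (8).

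In all three cases, a union bound over the cells finishes the proof. $\square$

### 5.7 Proof of Lemma 7

We need some elementary facts about discrete polynomials.

**Lemma 10.** *Let $p$ be a polynomial of degree at most $D$ in each variable, where $D\ge1$. Restrict it to a dyadic cube of side $q$ and extend it by zero. Then:*

*(i) $\max|p|\le cD^dq^{-d/2}\|p\|$;*

*(ii) the variation of $p$ along any coordinate line is at most $cD\max|p|$;*

*(iii) $|\hat p(\omega)|^2\le cD^{2d}\ell\rho(\omega)\|p\|^2$.*

*Proof.* Statements (i) and (iii) bound the norms of tensor product functionals on a tensor product of Hilbert spaces. It is therefore enough to treat $d=1$.

If $q-1\le8D^2$, then (i) follows from $\max|p|\le\|p\|$. Otherwise let $A$ be the maximum of $|p|$ on the real interval spanned by the $q$ points. Markov's polynomial inequality gives $|p'|\le2D^2A/(q-1)$ there. So $|p|\ge A/2$ on a subinterval of length $(q-1)/(4D^2)$, which contains at least $(q-1)/(8D^2)$ grid points. This proves (i).

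The real and imaginary parts of $p$ each have at most $D$ monotone runs on the $q$ points. This proves (ii).

For $\omega\ne0$ we have $|1-e^{2\pi\mathrm i\omega/m}|\ge4|\omega|/m$. Summation by parts, together with (i) and (ii), gives
$$|\hat p(\omega)|\le cD^2\sqrt{m/q}\,\|p\|/|\omega|.$$
Multiplying by the Cauchy–Schwarz bound $|\hat p(\omega)|\le\sqrt{q/m}\,\|p\|$ proves (iii) for $\omega\neq0$. The latter bound alone covers $\omega=0$. $\square$

For a dyadic cube $I\subseteq Q$, let $\mathcal P(I)$ be the space of polynomials on $I$ considered in Lemma 10. If $I$ has side at least two, let $\mathcal W(I)$ be the orthogonal complement of $\mathcal P(I)$ in the sum of the spaces $\mathcal P(I')$ over the $2^d$ children $I'$ of $I$. Then
$$\mathbb C^Q=\mathcal P(Q)\oplus\bigoplus_I\mathcal W(I)$$
is an orthogonal decomposition, and each summand has dimension at most $2^d(D+1)^d$. Let $\Psi'$ consist of orthonormal bases of the summands. Each basis vector has at most $2^d$ polynomial pieces, so Lemma 10(iii) gives the bound on $\mu$.

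Let $x^\sharp$ attain $\sigma_{\rm Haar}(x)$. If $x^\sharp$ is not constant on $I\subseteq Q$, then $I$ contains the support of one of its Haar wavelets. There are at most $n_Q\log_2m$ such cubes. On every other cube, the columns of $x^\sharp s_{\le D}$ belong to $\mathcal P(I)$ and are orthogonal to $\mathcal W(I)$. These columns therefore jointly use at most $n_Q'$ basis vectors in $Q$. Finally,
$$\|U-x^\sharp s_{\le D}\|\le\|(x-x^\sharp)s_{\le D}\|+\|x(s-s_{\le D})\|\le2\|x-x^\sharp\|+\delta\|x\|.\qquad\square$$

### 5.8 Proof of Theorems 1 and 2

Combine Lemmas 6, 5 and 2. The total failure probability is at most
$$\big(k+D(N+1)\big)N^{-\alpha-4}\le N^{-\alpha}.$$
The iteration uses $2DgM$ samples. The three initializations use $2gM_0$, $2gM_0M_1$ and $gM_0$ samples, respectively.

In Theorem 1 we have $\mu=1$ and $\sigma_\Psi(U)\le2\sigma_\Psi(x)$, which gives both parts. For Theorem 2(a), apply Lemma 7. Its levels are proportional to the $n_Q$, so $C_{\rm eff}$ is unchanged, and
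$$\mu\sum_Qn_Q'\le cnD^{3d}\log^{d+1}N.$$

For Theorem 2(b), modify Step 3. Let $K$ be the orthogonal projection onto the span of the columns of all $G_Q(\tilde\xi)$ with $Q\in\mathcal Q$. Draw the batch from the density
$$w'(\omega)=\|Kf_\omega\|^2/\operatorname{rank}K.$$
If $K=0$, set $U_{j+1}=0$ without sampling. We have $J(K)=0$, and the constraints of (5) hold for $w'$ once $M\ge576k(D+1)^d$. The proof of Lemma 4 used $\kappa$ only to establish (9), which is now immediate. The rest of the argument is unchanged. $\square$

### 5.9 Proof of Lemma 8

(a) For fixed vectors $z_r$ in a Hilbert space and independent uniform signs $\epsilon_r$, Pinelis's inequality [23] states that
$$\mathbb P\Big(\Big\|\sum_r\epsilon_rz_r\Big\|^2>u\sum_r\|z_r\|^2\Big)\le2e^{-u/2}.$$
Let the columns of $V$ be an orthonormal basis of the range of $\Pi$ before the signs are applied. Then $\|V\|^2\le k(2D+1)^d$, and afterwards $\|\Pi f_\omega\|=\|\sum_r\epsilon_r\overline{f_\omega(r)}V(r)\|$. So $N\|\Pi f_\omega\|^2\le u\|V\|^2$, except with probability $2e^{-u/2}$.

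The rows of $Z$ are independent and symmetric. Conditioning on them up to sign, the same inequality gives $N\|\widehat W(\omega)\|^2\le u\|W\|^2$ for $W=Z$ and for $W=Z_Q$. Take $u=c_\alpha\log N$ and a union bound over $N(k+2)$ events.

(b) Let $\kappa_Q$ be the supremum of $|\hat f(\omega)|^2/(\rho(\omega)\|f\|^2)$ over all $\omega$ and all nonzero $f=x_Q\odot p$ with $\deg p\le2D$. Put $\kappa_Q=0$ if $x_Q=0$. Then $\kappa\le\sum_Q\kappa_Q$.

On a regular cell, the discrete product rule and Lemma 10(i),(ii) give
$$\operatorname{TV}(f)\le\max_Q|p|\operatorname{TV}(x_Q)+\max_Qx\,\operatorname{TV}(p_Q)\le c\Lambda D^3\big(\min_Qx\big)\|p_Q\|\le c\Lambda D^3\|f\|.$$
Summation by parts gives $|\hat f(\omega)|\le\operatorname{TV}(f)/(4\|\omega\|_\infty)$ for $\omega\ne0$, and $|\hat f(0)|\le\|f\|$. Since $\|\omega\|_\infty^{-2}\le4\ell\rho(\omega)$ for $\omega\ne0$, we obtain $\kappa_Q\le c\Lambda^2D^6\ell$.

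Any other cell splits into at most $cn_Q\log N$ dyadic squares on which $x$ is constant. Lemma 10(iii) and Cauchy–Schwarz give $\kappa_Q\le cn_QD^4\ell\log N$. Sum over the cells. $\square$

### 5.10 Proof of Lemma 9

Put $q=k^{1/d}$, so that $r/m=r_Q/m+t/(2q)$ on $Q$. By Bernstein's inequality for trigonometric polynomials, the coefficient of $t^\beta$ in the Taylor series of $s$ has norm at most $\Lambda(\pi T/q)^{|\beta|}/\beta!$. Since $\theta_Q=\|s(r_Q)\|\ge1$, the sum in (A1) is at most $\Lambda(e^{2\pi dT/q}-1)$. This is at most $1/50$ when $q\ge c\Lambda T$.

The centers form a shifted grid with $q>2T$ points per side. By orthogonality of the exponentials,
$$\sum_Qv_Q^*v_Q\preceq\sum_Qs(r_Q)^*s(r_Q)=kH^*H.$$
Thus $C_{\rm eff}\ge\|H\|_{2\to2}^{-2}$. Parseval's identity gives $\|H\|\le\Lambda$, which completes the proof. $\square$

### 5.11 Proof of Theorem 3

In (a) and (b), $U$ is a standard Gaussian vector in a subspace of $\mathbb C^{N\times C}$, of dimension $q=n$ and $q=kC$, respectively. The data are at most $CL$ linear functionals of $U$.

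Reveal these functionals one at a time. Each is determined by the earlier data and by the sampler's own randomness. By induction, the conditional law of $U$ is a translate of a standard Gaussian on a subspace of dimension at least $q-CL$. The mean square error is therefore at least $q-CL$, while $\mathbb E\|U\|^2=q$.

In (c), the Fourier transform of column $j$ of $U$ is supported on the residue class $\omega_0+j$ modulo $n$. A non-adaptive mask meets this class with probability at most $L/n$. Condition on $\omega_0$ and on a mask that misses it. The data are then independent of $\epsilon_j$, so the expected squared error in that column is at least its squared norm. Sum over $j$. $\square$

## 6 Appendix: Running time

We count arithmetic operations. Every residual sample $\widehat E(\omega)=\widehat Z(\omega)-\widehat{U_j}(\omega)$ is computable from the data, and each median requires $g^2$ distances.

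The objective of (4) is the squared operator norm of the matrix with columns $\sqrt{n_Q}\,a_Q$. It is either identically zero or at least $(7/8)^2$ on the feasible set, so a constant additive accuracy suffices.

The feasible set of (5) is convex and has an efficient separation oracle. It lies in a Frobenius ball of radius $\sqrt N$. For the uniform density and for $\rho$, it contains a ball of inverse polynomial radius in the space of block diagonal matrices. The objective is $2\|\tilde\xi\|$-Lipschitz.

The ellipsoid method therefore solves both programs to the required accuracy. The whole algorithm runs in time polynomial in $N$, $C$, $L$ and $\log(1/\delta)$.

## References

1. Y. Ni, T. Strohmer. Auto-calibration and biconvex compressive sensing with applications to parallel MRI. arXiv:2401.10400, 2024.
2. A. Ahmed, B. Recht, J. Romberg. Blind deconvolution using convex programming. *IEEE Trans. Inf. Theory* 60, 2014.
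3. S. Ling, T. Strohmer. Self-calibration and biconvex compressive sensing. *Inverse Problems* 31, 2015.
4. S. Oymak, A. Jalali, M. Fazel, Y. Eldar, B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory* 61, 2015.
5. K. Lee, Y. Li, M. Junge, Y. Bresler. Blind recovery of sparse signals from subsampled convolution. *IEEE Trans. Inf. Theory* 63, 2017.
6. I. Y. Chun, B. Adcock. Compressed sensing and parallel acquisition. *IEEE Trans. Inf. Theory* 63, 2017. arXiv:1601.06214.
7. I. Y. Chun, C. Li, B. Adcock. Sparsity and parallel acquisition: optimal uniform and nonuniform recovery guarantees. arXiv:1603.08050, 2016.
8. L. Ying, J. Sheng. Joint image reconstruction and sensitivity estimation in SENSE (JSENSE). *Magn. Reson. Med.* 57, 2007.
9. M. Uecker, T. Hohage, K. T. Block, J. Frahm. Image reconstruction by regularized nonlinear inversion: joint estimation of coil sensitivities and image content. *Magn. Reson. Med.* 60, 2008.
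10. P. J. Shin et al. Calibrationless parallel imaging reconstruction based on structured low-rank matrix completion. *Magn. Reson. Med.* 72, 2014.
11. K. H. Jin, D. Lee, J. C. Ye. A general framework for compressed sensing and parallel MRI using annihilating filter based low-rank Hankel matrix. arXiv:1504.00532, 2015.
12. G. Plonka, Y. Riebe. MOCCA: a fast algorithm for parallel MRI reconstruction using model based coil calibration. arXiv:2403.12611, 2024.
13. D. O. Walsh, A. F. Gmitro, M. W. Marcellin. Adaptive reconstruction of phased array MR imagery. *Magn. Reson. Med.* 43, 2000.
14. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
15. V. Nakos, Z. Song, Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. *FOCS*, 2019.
16. M. Ndaoud, A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. arXiv:1809.03145, 2018.
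17. P. Jain, P. Netrapalli, S. Sanghavi. Low-rank matrix completion using alternating minimization. *STOC*, 2013.
18. A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15, 2014.
19. F. Krahmer, R. Ward. Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.* 23, 2014.
20. B. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* 24, 1993.
21. A. Cohen, G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3, 2017.
22. E. Candès, J. Romberg, T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory* 52, 2006.
23. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
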